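# Tight Bounds for Better Response Dynamics in Hedonic Expertise Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic expertise game, $n$ agents form teams of size at most $\kappa$, and an agent's utility is the sum, over $\sigma$ skills, of the highest expertise in her team. For expertise levels in $\{0,\dots,\beta\}$, Caskurlu, Kizilkaya and Ozen showed that an *imitative* better response dynamics reaches a Nash stable partition in $O(n\beta\sigma)$ moves, starting with all teams but one full. They left open the worst case of unrestricted better responses. We determine it when an adversary chooses the initial partition and the moves. For fixed $\sigma\ge2$ and $\beta$ with $\beta\sigma\ge3$, and for $3\le\kappa\le n$, it is $\Theta(n\kappa^{\beta\sigma-2})$. For unbounded levels, fixed $\sigma\ge2$ and $\kappa>\sigma$, it is $n^{(1-1/\sigma)n\pm o(n)}$. We also show that imitation must be almost perfect to be fast. If each imitation is waived with probability $\varepsilon$ and an adversary makes all free choices, the expected number of moves can be $2^{\Omega(\varepsilon\beta)}$ with two skills, $\kappa=3$ and $O(\beta)$ agents. This exponent is tight up to a constant factor.

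## 1 Introduction

Hedonic games describe agents who split into coalitions and care only about their own coalition. A stable partition is a convincing prediction if the agents can find it themselves, by switching coalitions whenever they gain. We study how long this takes in the *hedonic expertise games* (HEGs) of Caskurlu, Kizilkaya and Ozen [4].

As an example, take a class of $n$ students who are graded from 0 to 3 in three programming languages. A team scores the sum of its best grades in the three languages, and team sizes are capped. A student switches teams if she finds a free seat that raises her score. It is shown in [4] that switching always stops. It stops after $O(n)$ moves if all teams but one are initially full and the students *imitate*: after a move, the mover's former teammates follow her until her new team is full. Imitation is imposed there to simplify the analysis, and the worst case without it is left open. We show that the restriction is essential. Without it, the worst case for this classroom, over all caps, is $\Theta(n^8)$ moves.

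HEGs have the common ranking property of Farrell and Scotchmer [7]: all members of a coalition receive the same utility. Convergence in such settings is usually proved with a lexicographic potential [1,2,3,4]. For HEGs with integer utilities in $\{0,\dots,V\}$, counting the values of this potential gives an upper bound of $\binom{n+V}{V}$ moves. We know of no earlier superlinear lower bound for HEGs.

Slow convergence is known in other models. Ackermann et al. [1] showed that random dynamics can take exponential time in two-sided matching markets, but take polynomial time under a common ranking. Hoefer and Wagner [9] obtained exponential bounds under a common ranking by placing additional constraints on group deviations. Fanelli et al. [6] and Zech and Bullinger [10] constructed exponentially long sequences of individual deviations from agent-specific preferences. Our constructions use the standard idea of nested counters, in which one step of a slow counter resets a faster one. The difficulty here is that all agents share one monotone utility function, which is a sum of very few maxima. Dynamics have also been studied for hedonic skill games [8], which have a different utility model.

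**Contributions and Organization** Section 2 defines the games and the dynamics. Throughout, $V=\beta\sigma$.

In Section 3, we determine the worst-case number of better responses for a fixed number of skills and levels, up to a constant factor. The resulting $\Theta(n^{V-1})$ bound over all caps also holds for the initial partitions used in [4].

In Section 4, we remove the bound on the levels and find the exact exponent for each fixed number of skills. Two skills and teams of three already allow $n^{n/2-o(n)}$ moves. As the number of skills grows, the exponent approaches that of the total number of partitions.

In Section 5, we determine, for teams of three, how rarely imitation must fail for the dynamics to remain polynomial. This lower bound uses only best responses.

Section 6 closes with open questions. Table 1 collects the bounds.

| Dynamics | Assumptions | Worst-case number of moves |
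|---|---|---|
| Imitative [4] | at most one team initially not full | $O(nV)$ |
| Unrestricted | fixed $\sigma\ge2$ and $\beta$, with $V\ge3$; $3\le\kappa\le n$ | $\Theta(n\kappa^{V-2})$ |
| Unrestricted | unbounded levels; fixed $\sigma\ge2$; $\kappa>\sigma$ | $n^{(1-1/\sigma)n\pm o(n)}$ |
| Imitative, lapse rate $\varepsilon$ | start as in [4]; $\sigma=2$, $\kappa=3$, $n=O(\beta)$, $\varepsilon\beta\ge8$ | $2^{\Theta(\varepsilon\beta)}$ in expectation, up to factors polynomial in $\beta$ |

**Table 1.** In every row, an adversary makes all choices that the dynamics leaves open.

## 2 Model and Background

An HEG $\mathcal G=(N,S,e,\kappa)$ has a set $N$ of $n$ agents, a set $S$ of $\sigma$ skills, an expertise vector $e_i\in\mathbb R_{\ge0}^S$ for each agent $i$, and a cap $\kappa\le n$. Each member of a coalition $C$ receives
$$U(C)=\sum_{s\in S}\max_{i\in C}e_i(s).$$
In a *$(0,\beta)$-HEG*, all levels lie in $\{0,\dots,\beta\}$, so all utilities lie in $\{0,\dots,V\}$. An agent with $e_i=0$ is a *novice*.

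We consider only partitions whose coalitions have at most $\kappa$ members. A coalition with exactly $\kappa$ members is *full*. A partition is *packed* if at most one of its coalitions is not full.

### 2.1 Moves & Dynamics

We write $C+i$ for $C\cup\{i\}$ and $C-i$ for $C\setminus\{i\}$.

- A *better response*, or *move*, takes an agent $i$ from her coalition $A$ to another coalition $B$ with $|B|<\kappa$ and $U(B+i)>U(A)$. It is a *best response* if no other move gives $i$ more.
- A partition is *Nash stable (NS)* if it admits no move.

Since $U$ is monotone, nobody gains by leaving to be alone. Hence no new coalition is ever created, and we may follow each coalition over time as its members change. Also, no member of $B$ is hurt by a move, so our bounds apply equally to individually stable deviations.

Let $T(n,\kappa,\sigma,\beta)$ be the greatest length of a sequence of moves, over all $(0,\beta)$-HEGs with these parameters and all initial partitions. We write $\beta=\infty$ for arbitrary real levels. Raising the cap or adding novices as singletons preserves a sequence of moves, so $T$ is nondecreasing in $\kappa$ and $n$.

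We use one earlier result.

**Lemma 1 ([4, Lemma 1]).** *Let $\psi(\pi)$ list the agents' utilities in partition $\pi$ in non-increasing order. Every move increases $\psi$ lexicographically.*

Our lower bounds need two skills and teams of three. Both requirements are necessary for superpolynomial behavior, as we show in the appendix.

**Observation 1.** *If $\sigma=1$ or $\kappa=2$, then $T(n,\kappa,\sigma,\infty)=O(n^4)$.*

## 3 Bounded Expertise Levels

We first consider the games for which imitation is known to be fast.

**Theorem 1.** *Let $\sigma\ge2$, $V=\beta\sigma\ge3$ and $3\le\kappa\le n$. Then*
$$\Big\lfloor\frac{n}{\kappa V}\Big\rfloor(\kappa-2)^{V-1}\;\le\;T(n,\kappa,\sigma,\beta)\;\le\;4n(\kappa-1)^{V-2}.$$
*For fixed $\sigma$ and $\beta$, we have $T(n,\kappa,\sigma,\beta)=\Theta(n\kappa^{V-2})$ as $n\to\infty$, uniformly in $\kappa$.*

We prove the two inequalities as separate lemmas.

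**Lemma 2.** *If $V\ge3$ and $\kappa\ge3$, every sequence of moves in a $(0,\beta)$-HEG has length at most $4n(\kappa-1)^{V-2}$.*

*Proof.* Let $w(0)=w(1)=0$, and let $w(u)=(\kappa-1)w(u-1)+1$ for $u\ge2$. Define
$$\Phi(\pi)=\sum_{C\in\pi}(|C|-1)\,w(U(C)).$$
Suppose that $i$ moves from $A$ to $B$, and let $u=U(B+i)$. The term of $B$ grows by at least $w(u)$. The term of $A$ falls by at most $(\kappa-1)w(u-1)$. So $\Phi$ grows by at least 1 if $u\ge2$, and does not fall if $u=1$. Since $0\le\Phi\le nw(V)\le2n(\kappa-1)^{V-2}$, at most $2n(\kappa-1)^{V-2}$ moves have $u\ge2$.

A move with $u=1$ leaves a coalition of utility 0. Nobody ever joins such a coalition, since she would receive only $U(\{i\})$. Thus each of the at most $n$ coalitions accounts for at most $\kappa$ of these moves. Finally, $n\kappa\le2n(\kappa-1)^{V-2}$. ∎

The matching construction gains a factor of $\kappa-2$ from every single unit of utility.

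**Lemma 3.** *Let $\sigma\ge2$, $V\ge3$ and $R\ge1$. There is a $(0,\beta)$-HEG with $\sigma$ skills, $(R+2)(V-1)+1$ agents and cap $R+2$ that has a sequence of at least $R^{V-1}$ moves.*

*Proof.* Split $S$ into $S_0$ and $S_1$, with $|S_0|=\lfloor\sigma/2\rfloor$. Subscripts of these two sets are read modulo 2. Choose vectors $0=J_0\le J_1\le\dots\le J_V$ in $\{0,\dots,\beta\}^S$, each obtained from the previous one by adding 1 to one coordinate. For $k\le\min(4,V)$, we require the coordinate raised in step $k$ to lie in $S_k$. This is possible because $\beta|S_1|\ge2$, and $\beta|S_0|\ge2$ unless $V=3$.

There are two kinds of agents.

- A *guest of rank $k$* has expertise $J_k$ on $S_k$ and 0 elsewhere. There are $R$ guests of each rank $1,\dots,V-1$, and one guest of rank $V$.
- A *host of rank $k$* has expertise $J_k$ on $S_{k+1}$ and 0 elsewhere. There are two hosts of each rank $2,\dots,V$. Hosts never move.

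A guest of rank $k-1$ is dominated in every skill by a host of rank $k$. So a coalition that consists of a host of rank $k$ and any number of guests of rank $k-1$ has the following two properties.

- **(a)** Its utility is 1 if $k=2$. It is at most $k-2$ if $k\ge3$, since $J_k$ then has at least two units on $S_k$.
- **(b)** If a guest of rank $k$ is added, its utility is exactly $k$.

*Station $k$* is the pair of coalitions that contain the hosts of rank $k$. It is *at rest* if one host is alone and the other is accompanied by exactly the $R$ guests of rank $k-1$.

We define a procedure $\mathrm{Visit}(k)$. It is called when stations $2,\dots,k-1$ are at rest, and station $k$ is at rest except that a guest of rank $k$ has joined its lone host. Let $B$ be the coalition of this guest, and let $A$ be the other coalition of station $k$. Each of the $R$ guests $g$ in $A$ does the following in turn.

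- If $k=2$, then $g$ moves to $B$. Her utility rises from 1 to 2.
- If $k\ge3$, then $g$ moves to the lone host of station $k-1$, and her utility rises from at most $k-2$ to $k-1$. Next, $\mathrm{Visit}(k-1)$ is run. Then $g$ moves to $B$, and her utility rises from $k-1$ to $k$.

By induction, when $\mathrm{Visit}(k)$ ends, stations $2,\dots,k-1$ are at rest, the host of $A$ is alone, and all guests of rank $k-1$ are in $B$. Station $k$ is therefore at rest again as soon as the guest of rank $k$ leaves, with its hosts' roles exchanged. This justifies the repeated calls. No coalition ever has more than $R+2$ members.

Start with all stations at rest and the guest of rank $V$ added to the lone host of station $V$. The procedure $\mathrm{Visit}(2)$ makes $R$ moves, and $\mathrm{Visit}(k)$ calls $\mathrm{Visit}(k-1)$ exactly $R$ times. So $\mathrm{Visit}(V)$ makes at least $R^{V-1}$ moves. ∎

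*Proof of Theorem 1.* The upper bound is Lemma 2. For the lower bound, take $\lfloor n/(\kappa V)\rfloor$ disjoint copies of the agents in Lemma 3, with $R=\kappa-2$, and run them one after another. For fixed $V$, this gives $\Omega(n\kappa^{V-2})$ moves when $\kappa\le n/V$. For larger $\kappa$, the sequence for the cap $\lfloor n/V\rfloor$ has $\Omega(n^{V-1})$ moves. ∎

The gap between imitative and unrestricted dynamics is not caused by the choice of the initial partition.

**Corollary 1.** *Fix $\sigma\ge2$ and $\beta$ with $V\ge3$. The worst-case number of moves from a packed partition, over all caps, is $\Theta(n^{V-1})$.*

*Proof.* The upper bound is Lemma 2. For the lower bound, let $n$ be large, and set $\kappa=\lfloor(n-2)/(2V-3)\rfloor$ and $R=\lfloor\kappa/(2V)\rfloor-2=\Theta(n)$.

The initial partition of Lemma 3 has one coalition $L$ of size 2 and utility $V$, and $2V-3$ coalitions of lower utility. Fill each of the latter to size $\kappa$ with novices. Put the remaining novices, at most $2V-4$ of them, into $L$. This partition is packed.

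Now move $R+1$ novices from each full coalition to $L$. These are better responses, and they free enough seats to run $\mathrm{Visit}(V)$. The size of $L$ never exceeds $2+(2V-4)+(2V-3)(R+1)+R<\kappa$. ∎

## 4 Unbounded Expertise Levels

We now fix only the number of skills.

**Theorem 2.** *Fix $\sigma\ge2$. For all large $n$ and all $\kappa$ with $\sigma<\kappa\le n$,*
$$\frac{n^{(1-1/\sigma)n}}{(\log n)^{O(n)}}\;\le\;T(n,\kappa,\sigma,\infty)\;\le\;8^n\,n^{(1-1/\sigma)n}.$$
*The lower bound holds with integer levels of size $O(n^\sigma)$.*

*Proof of the upper bound.* By Lemma 1, it suffices to count the possible vectors $\psi$. In each coalition, choose between 1 and $\sigma$ *representatives* who together attain its maximum in every skill, and make one of them its *chair*. Then $\psi$ is determined by:

- the set of chairs;
- the set of the other representatives;
- the map that sends each of the other representatives to her chair;
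- the sizes of the coalitions, listed in the order of their chairs.

At most $(1-1/\sigma)n$ representatives are not chairs. So there are at most $n^{(1-1/\sigma)n}$ choices for the map, and at most $2^n$ choices for each of the other three items. ∎

For the lower bound, we build an odometer with about $n/\sigma$ wheels, each with about $n^{\sigma-1}$ positions. There are too few agents to give each wheel its own positions. The wheels therefore share their agents, and each position is assembled when it is needed.

### 4.1 The Instance

Let $d=\sigma-1$, and number the skills $0,\dots,d$. Given integers $g\ge7$ and $Q\ge1$, set
$$m=(g-6)Q,\qquad c=10d,\qquad G=(Q+1)^{d-1},\qquad H=(c+Q+1)G.$$
Every agent has nonzero expertise in exactly one skill.

- For each *type* $t\in\{1,\dots,d\}$ and each *digit* $q\in\{1,\dots,Q\}$, there are $g$ *digit agents*. Their expertise is in skill $t$. It equals $(c+q)G$ if $t=1$, and $q(Q+1)^{d-t}$ otherwise. Digit agents of type 1 are called *leads*.
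- There are *pads* $p_1,\dots,p_c$, where $p_j$ has expertise $jG$ in skill 1.
- There are *ranked agents*: a *helper* $h$ of rank 1, a *foreman* $f$ of rank 2, and *wheels* $a_1,\dots,a_m$, where $a_k$ has rank $k+2$. An agent of rank $r$ has expertise $rH$ in skill 0.

The *rank* of a coalition is the highest rank among its members, or 0 if it has no ranked member. Its *value* is the part of its utility that comes from skills $1,\dots,d$. Values are below $H$, so the following are always better responses.

- A *pull*: an agent moves to a coalition whose rank exceeds that of her own coalition.
- An *advance*: the highest-ranked member of a coalition moves to a coalition of rank 0 and strictly higher value.

A *word* is a set of $d$ digit agents, one of each type. Skills $2,\dots,d$ together contribute less than $G$. Hence the values of words are ordered lexicographically by their digits. Moreover, a word without its lead has lower value than every pad, and a set containing a lead has higher value than every pad.

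A ranked agent *sits on* a word or pad if they form a coalition. A word or pad that forms a coalition by itself is *vacant*. A partition is *tidy* if each coalition is a word or a pad with at most one ranked agent, and $h$ and $f$ sit on $p_j$ and $p_{j+1}$ for some $j\ge2$. It is *fresh* if, in addition, $j=2$. Wheels will sit only on words or on $p_1$.

### 4.2 Three Routines

All coalitions formed below have at most $d+2=\sigma+1$ members.

**Recall.** Suppose that $f$ sits on $p_j$, the pad $p_{j+1}$ is vacant, and $h$ is the only ranked agent in her coalition. Pull $h$ to $f$, and then advance $f$ to $p_{j+1}$. Now $h$ sits on $p_j$. Each recall thus uses up one pad.

**Exchange.** Suppose that the partition is tidy, that $X$ and $Y$ are vacant words, and that $x\in X$ and $y\in Y$ have the same type $t\ge2$.

1. Advance $h$ to $X$, pull $y$ to $h$, and recall.
2. Advance $h$ to $Y-y$, which contains a lead. Pull $x$ to $h$, and recall.

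The agents $x$ and $y$ have changed places, and the partition is tidy again.

Suppose that we prescribe up to five disjoint words whose agents all lie in vacant words. We can *assemble* them by bringing each prescribed agent to her prescribed lead with one exchange. An exchange never displaces an agent who is already correctly placed. Assembly therefore takes at most $10(d-1)$ recalls.

**Drop.** Suppose that the partition is tidy, that $a_k$ sits on a word $X_0$, and that $X_1,X_2$ are vacant words, with $X_0,X_1,X_2$ strictly increasing in value. Let $x$ be the lead of $X_0$. Let $(b,p)$ be either $(f,p_2)$, or $(a_{k-1},p_1)$ with $p_1$ vacant. To *drop* $b$, make the following moves.

1. Pull $b$ to $a_k$.
2. Advance $a_k$ to $X_1$.
3. Pull $x$ to $a_k$. This leaves the value of $a_k$'s coalition unchanged, since the digit of $x$ is at most that of the lead of $X_1$.
4. Pull $h$ to $b$. Their coalition is now $(X_0-x)+b+h$, whose value is below that of every pad.
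5. Advance $b$ to $p$, which is vacant at this point.
6. Advance $a_k$ to $X_2$.
7. Pull $x$ to $h$. This restores the words $X_0$ and $X_1$.
8. Recall.

The partition is now tidy, and $a_k$ sits on $X_2$. If $b=a_{k-1}$, she sits on $p_1$. If $b=f$, the partition is fresh.

### 4.3 The Odometer

Index the $gQ$ digit agents of each type by $1,\dots,gQ$, in non-increasing order of their digits. The *home* of $a_j$ is the word formed by the agents of index $j$. Let
$$P=\Big\lfloor\frac{(Q/g)^d-3}{5}\Big\rfloor,$$
and assume that $P\ge1$.

**Lemma 4.** *Suppose that the partition is fresh, $a_k$ sits on $p_1$, the wheels $a_1,\dots,a_{k-1}$ are at home, and each $a_j$ with $j>k$ sits on a word whose agents have indices above $j$. Then there is a sequence $\mathrm{Run}(k)$ of at least $P^{k-1}$ moves that ends in a fresh partition with $a_1,\dots,a_k$ at home. It does not touch the coalitions of $a_{k+1},\dots,a_m$.*

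*Proof.* We use induction on $k$. Call a digit agent *usable* if her index exceeds $k$ and she is not in the word of any of $a_{k+1},\dots,a_m$. Each type has $gQ-k-(m-k)=6Q$ usable agents.

Call a digit *ample* for a type if at least six usable agents of that type have it. The other digits account for at most $5Q$ usable agents, so each type has at least $Q/g$ ample digits. List in increasing lexicographic order all strings that consist of one ample digit for each type. This list has at least $(Q/g)^d\ge5P+3$ entries. No ample digit exceeds the corresponding digit of the home of $a_k$. So every entry, except possibly the last, has strictly lower value than this home.

$\mathrm{Run}(k)$ consists of $P$ ordinary rounds, which are omitted if $k=1$, and a final round. Every round starts in a fresh partition, with $a_1,\dots,a_{k-1}$ at home and $a_k$ on $p_1$ or on a word of usable agents. At that time, all usable agents outside the coalition of $a_k$ lie in vacant words. In particular, at least five agents are available for each ample digit. The agents of index $k$ also lie in vacant words.

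An *ordinary round* proceeds as follows.

1. From usable agents, assemble words $X_0,\dots,X_4$ that spell the next five entries of the list. Advance $a_k$ to $X_0$.
2. Drop $a_{k-1}$ using $X_0,X_1,X_2$.
3. Drop $f$ using $X_2,X_3,X_4$.
4. The hypotheses of the lemma now hold for $k-1$. Perform $\mathrm{Run}(k-1)$.

In the *final round*, assemble words $X_0,X_1$ of usable agents that spell the next two entries, together with the home $X_2$ of $a_k$. Advance $a_k$ to $X_0$, and drop $f$ using $X_0,X_1,X_2$. The partition is then fresh, and $a_k$ is at home.

In each round, at most $10(d-1)+1$ recalls occur before $f$ is dropped. Since $f$ starts on $p_3$, the $10d$ pads suffice. Finally, $\mathrm{Run}(1)$ is nonempty, and $\mathrm{Run}(k)$ contains $P$ calls of $\mathrm{Run}(k-1)$. ∎

*Proof of the lower bound in Theorem 2.* Take $g=\lceil\log_2n\rceil$ and $Q=\lfloor(n-10\sigma)/(\sigma g)\rfloor$. The instance has $dgQ+m+c+2\le n$ agents, and its largest level is $(m+2)H=O(n^\sigma)$.

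Start from any fresh partition with $a_m$ on $p_1$ and all other wheels at home. Lemma 4 gives at least $P^{m-1}$ moves, where
$$m=\frac n\sigma\Big(1-O\Big(\frac1{\log n}\Big)\Big)\qquad\text{and}\qquad P=\Theta\Big(\Big(\frac n{\log^2n}\Big)^{\sigma-1}\Big).$$
Hence $\log P^{m-1}\ge(1-1/\sigma)\,n\log n-O(n\log\log n)$. ∎

A skill with levels $0,\dots,\beta$ can be replaced by $\beta$ binary skills, one for each threshold, without changing $U$. Taking $\sigma>1/\delta$ gives the following. For comparison, $n$ agents have at most $n^n$ partitions.

**Corollary 2.** *For every $\delta>0$ and all large $n$, there is a $(0,1)$-HEG with $n$ agents, polynomially many skills and a cap depending only on $\delta$, in which a sequence of moves visits at least $n^{(1-\delta)n}$ distinct partitions.*

## 5 Imitation with Lapses

We finally ask how strictly imitation must be enforced. Suppose that $i$ has just moved from $A$ to $B$, that $A-i$ is nonempty, and that $B+i$ is not full. Then every member of $A-i$ gains by following $i$, and we say that *imitation is possible*. The *$\varepsilon$-imitative dynamics* is defined as follows.

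- If imitation is possible, an independent coin is tossed. With probability $1-\varepsilon$, some member of $A-i$ must follow $i$. With probability $\varepsilon$, there is a *lapse*, and any move may be made.
- If imitation is not possible, any move may be made.

All remaining choices, including who follows, are made by a *scheduler* that sees the past tosses. The case $\varepsilon=0$ is the dynamics of [4], and $\varepsilon=1$ is the unrestricted dynamics.

Our upper bound extends the argument of [4], which tracks the utilities of the full coalitions.

**Lemma 5.** *Let $\varepsilon<1$ and $\kappa\ge2$. In a $(0,\beta)$-HEG, from a packed partition and under any scheduler, the expected number of moves is at most $3nV(1-\varepsilon)^{-(\kappa-2)V}$.*

*Proof.* Split the moves into *bursts*, each consisting of one unforced move and the forced imitations that follow it. A burst from $A$ to $B$ has at most $\kappa-1$ moves. Call it *complete* if it ends with $B$ full or $A$ empty. Given the history up to its first move, it is complete with probability at least $q=(1-\varepsilon)^{\kappa-2}$.

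Let $w(0)=0$ and $w(u)=(w(u-1)+1)/q$, and define
$$\Phi(\pi)=\sum_{C\in\pi\text{ full}}w(U(C))-\frac{|\pi|}{q}.$$

- Suppose that $A$ is initially full, with utility $u$. Then $A$ cannot become empty, so a complete burst makes $B$ full with utility at least $u+1$. The expected gain in $\Phi$ is at least $q\,w(u+1)-w(u)=1$.
- Suppose that $A$ is not initially full. Then $\Phi$ cannot fall. A complete burst either creates a full coalition of positive utility or removes a coalition, and so gains at least $1/q$. The expected gain is again at least 1.

A packed partition has at most $2n/\kappa$ coalitions, and $w(V)\le Vq^{-V}$. So the total gain is at most $(n/\kappa)w(V)+2n/(\kappa q)\le(3n/\kappa)Vq^{-V}$. The process has bounded length by Lemma 1, so this also bounds the expected number of bursts. Multiplying by $\kappa$ proves the claim. ∎

**Theorem 3.** *Let $\kappa=3$ and $0<\varepsilon\le1$.*

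1. *In every $(0,\beta)$-HEG with $V\ge3$, from a packed partition and under any scheduler, the $\varepsilon$-imitative dynamics makes at most $3nVe^{2\varepsilon V}$ moves in expectation.*
2. *For every $\beta\ge8/\varepsilon$, there are a $(0,\beta)$-HEG with two skills and at most $3\beta/2+1$ agents, a packed partition and a scheduler under which it makes at least $2^{\lfloor\varepsilon\beta/8\rfloor}$ moves in expectation. All these moves are best responses.*

*Proof.* Part 1 follows from Lemma 5 if $\varepsilon\le1/2$, and from Lemma 2 otherwise.

For part 2, let $D=\lceil2/\varepsilon\rceil+1\le4/\varepsilon$ and $\ell=\lfloor\beta/(2D)\rfloor\ge\lfloor\varepsilon\beta/8\rfloor$. We use the following agents.

- There is one *specialist* with expertise $(0,y)$ for each $y\in\{0,\dots,\ell D\}$. We call her $y$.
- An *officer of rank $r$* has expertise $(2Dr,0)$, where $0\le r\le\ell$.

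A *team of tier $k$* consists of an officer of rank $k$, an officer of rank $k-1$ and a specialist. There are $D$ teams of each tier $1,\dots,\ell$, and one specialist is alone. This makes $3\ell D+1$ agents, with levels at most $2\ell D\le\beta$.

Tier $k$ *owns* the specialists $(\ell-k)D+1,\dots,(\ell-k+1)D$. Thus higher tiers own weaker specialists. A tier is *settled* if its teams contain exactly the specialists it owns.

We define a procedure $\mathrm{Pass}(k)$. Let $y_1<\dots<y_D$ be the specialists owned by tier $k$. The procedure is called when all lower tiers are settled, $y_D$ is alone, and the teams of tier $k$ contain $y_0,y_1,\dots,y_{D-1}$ for some $y_0<y_1$. It ends with tiers $1,\dots,k$ settled and $y_0$ alone, and it does not touch higher tiers.

For $j=D,D-1,\dots,1$, it performs the following step, which starts with $y_j$ alone and ends with $y_{j-1}$ alone. Let $\{a,b,y_{j-1}\}$ be the team of tier $k$ that contains $y_{j-1}$, where $a$ has rank $k$. Officer $a$ moves to $\{y_j\}$, which raises her utility. Imitation is now possible, so a coin is tossed.

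- If there is no lapse, or if $k=1$, or if $j=1$, then $b$ follows $a$. This ends the step.
- Otherwise, let $z$ be the strongest specialist owned by tier $k-1$. Let $\{a',b',z\}$ be her team, where $a'$ has rank $k-1$. Officer $a'$ moves to $\{a,y_j\}$, and then $b'$ moves to $\{b,y_{j-1}\}$. Each of the two movers gains $2D$ in the first skill and loses at most $z-y_1<2D$ in the second, so both are better responses. Now $\{a,a',y_j\}$ is a team of tier $k$, $\{b,b',y_{j-1}\}$ is a team of tier $k-1$, and $z$ is alone. Run $\mathrm{Pass}(k-1)$, with $y_{j-1}$ in the role of $y_0$. It settles the lower tiers again and leaves $y_{j-1}$ alone.

The moves of $b$, $a'$ and $b'$ each fill a coalition, so they cause no toss. The schedule therefore obeys the dynamics. Only $a'$ has a choice between two destinations, and she takes the better one. Hence all moves are best responses.

Start with tiers $1,\dots,\ell-1$ settled, specialists $0,\dots,D-1$ in tier $\ell$, and specialist $D$ alone. This partition is packed. Run $\mathrm{Pass}(\ell)$. It ends with the novice $0$ alone and all other coalitions full, which is an NS partition.

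Let $t_k$ be the expected number of moves in $\mathrm{Pass}(k)$. Then $t_1\ge2$ and $t_k\ge\varepsilon(D-1)\,t_{k-1}\ge2t_{k-1}$. So $t_\ell\ge2^\ell$. ∎

Applying part 2 with levels up to $\lfloor n/2\rfloor$ locates the threshold.

**Corollary 3.** *Consider $(0,n)$-HEGs with at most $n$ agents, two skills and $\kappa=3$, started from packed partitions. The worst-case expected number of moves of the $\varepsilon(n)$-imitative dynamics is polynomial in $n$ if and only if $\varepsilon(n)=O(\log n/n)$.*

## 6 Concluding Remarks and Future Directions

The linear convergence bound of [4] cannot be extended to unrestricted better responses when the cap may grow with $n$. With fixed skills and levels, the true exponent of $n$ is $\beta\sigma-1$, which is one less than the exponent obtained by counting utility vectors. With unbounded levels and $\kappa>\sigma$, such counting gives the right exponent. Even a small constant rate of lapses makes the imitative dynamics exponentially slow in the worst case.

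All our lower bounds rely on an adversarial choice of moves, and they say nothing about uniformly random better responses. Do these converge in expected polynomial time in $(0,1)$-HEGs? We also do not know the exponents in Theorems 1 and 2 when agents must play best responses, or the exponent in Theorem 2 when $3\le\kappa\le\sigma$.

## Appendix

### Proof of Observation 1

**One skill.** If $i$ moves from $A$ to $B$, then $U(B+i)>U(A)\ge U(\{i\})$, so $U(B+i)=U(B)$. Thus the utility of a coalition never rises. It takes at most $n$ values, so at most $n^2$ moves lower the utility of a coalition or empty it. Before, between and after these moves, the utilities of all coalitions are fixed, so each agent moves fewer than $n$ times in each such stretch. The total is $O(n^4)$.

**Cap two.** Number the distinct utilities of pairs $1,2,\dots$ in increasing order. There are at most $n^2$ of them. A move creates one pair and destroys at most one, and the pair it destroys has strictly lower utility. So the sum of the numbers of the current pairs increases with every move. This sum is at most $n^3$. ∎
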